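# The Regret Price of a Replayable Log in Sub-Gaussian Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much regret a linear bandit algorithm must incur so that every algorithm with regret at most $R$ can later be run on its log as if it were running live. For finitely many i.i.d. arm sets, we prove that the optimal ratio of the logger's regret to $R$ is exactly $d-r$, where $d$ is the dimension and $r$ is the dimension of the span of the optimal arms. The ratio does not depend on the number of arms, the gaps, or the noise density, which may be unknown and non-Gaussian. For arbitrary i.i.d. arm sets with Gaussian noise, a log of length $n$ with regret $O(dR+d\sqrt n\log n)$ suffices for order $n/(d\log n)$ rounds of replay. We also show that, when $r<d$, the log of LinMED supports budgets up to $\log^2 n$ and no further, apart from $\log\log n$ factors.

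## 1 INTRODUCTION

A platform that deploys a bandit algorithm gets two things from it: rewards today, and a log on which tomorrow's candidates can be tested. These goals compete, because an algorithm with small regret records little about the arms it avoids.

We study this conflict in stochastic linear bandits. In round $t$, the learner sees $\mathcal A_t\subset\mathbb R^d$, picks $A_t\in\mathcal A_t$, and receives $Y_t=\langle A_t,\theta\rangle+\eta_t$. Its regret is
$$\mathrm{Reg}_n=\sum_{t=1}^n\max_{a\in\mathcal A_t}\langle a-A_t,\theta\rangle .$$

Balagopalan and Jun (2025) motivate LinMED by the wish to evaluate one algorithm on data collected by another. They call a logger *OPE-friendly* (for off-policy evaluation) if its sampling probabilities are positive and computable. These properties give unbiased estimates for a fixed policy. A learning algorithm, however, acts on rewards that it would itself have received, and the log has to supply them. This suggests the following question.

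> What is the least regret of a logger whose log can replay every learning algorithm with regret at most $R$?

The replay method of Li et al. (2011) needs about $Km$ uniformly random rounds for $m$ rounds with $K$ arms, so its logger has linear regret. Mandel et al. (2016) keep one queue of rewards per arm, and Meng et al. (2026) use such queues to compare two algorithms that can both be run live. Praharaj et al. (2026) use simulation to infer the average reward of an adaptive target from a given log.

The closest tradeoffs are those between regret and inference (Simchi-Levi and Wang, 2023). In particular, Ma et al. (2026) determine, up to constants, the regret needed for confidence intervals on linear functionals, and find a factor $d$ on the unit ball. To our knowledge, the regret needed to reproduce whole runs of unknown algorithms has not been studied.

In this paper, we answer the question with a method called LinReplay.

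First, for any $\varepsilon>0$, LinReplay replays $m$ rounds from a log of length $(1+o(1))m$ and regret $(d-r+\varepsilon)R$. It knows neither $\theta$ nor the noise density.

Second, $d-r$ is optimal on every instance. Order $(d-r)R$ is needed even to estimate a target's expected regret.

Third, the price remains $O(d)$ in finite time for arbitrary i.i.d. arm sets, which may be infinite and need not have a gap.

Finally, we locate the budget that the unmodified log of LinMED supports. It replays all algorithms with regret $O(\log m)$, but not all algorithms with regret $\log^3m$.

| Method | Log length | Regret of the logger | Noise |
|---|---|---|---|
| Uniform logging (Li et al., 2011) | about $Km$ | linear in $m$ | arbitrary |
| Queues (Mandel et al., 2016), costed in Section 3 | $(1+o(1))m$ | $(K-1+o(1))R$ | arbitrary |
| LinReplay (Theorem 1) | $(1+o(1))m$ | $(d-1+\varepsilon)R$ | common, unknown |
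| Any method (Theorem 3) | any | at least $(d-1-o(1))R$ | common, even if known |

*Table 1: Replaying all algorithms with regret at most $R$ on one set of $K$ arms with a unique, nonzero best arm.*

**Organization.** Section 2 defines replay and Section 3 explains the Gaussian case. Sections 4 and 5 give the algorithms and their guarantees. Section 6 contains the lower bounds and the result on LinMED. All proofs are in the appendix.

## 2 PRELIMINARIES

**Notations.** We write $\|a\|_V^2=a^\top Va$. The all-ones vector is $\mathbf 1$, total variation distance is $\mathrm{TV}$, and $\Phi$ is the standard normal distribution function. An arm carries the label of its arm set, so its gap $\Delta_a$ is well defined.

**The Model.** The arm sets are compact subsets of the unit ball, drawn i.i.d. from an unknown law $\nu$. The noise is i.i.d. with density $g$ and independent of the arm sets. Ties are broken measurably.

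**Replay.** A *logger* plays $n$ rounds. An *evaluator* then receives the log and a target algorithm $\pi$, and outputs a transcript of $m$ rounds of arm sets, actions and rewards. Let $\widehat P^\pi_\theta$ be the law of this output, including the randomness of the log. Let $P^\pi_\theta$ be the law of a live run. The *replay error* at budget $R$ is
$$\mathrm{err}(\theta)=\sup_\pi\Big(\mathrm{TV}\big(\widehat P^\pi_\theta,P^\pi_\theta\big)-P^\pi_\theta(\mathrm{Reg}_m>R)\Big)_+ .$$
The logger does not know $\pi$. Our evaluators use $\pi$ only as a black box.

The asymptotic results use the following assumptions.

**Assumption 1 (Finite arm sets).** The support of $\nu$ is a known finite list of finite sets, not all singletons, whose union spans $\mathbb R^d$.

**Assumption 2 (Regular noise).** The density $g$ is centered, sub-Gaussian and absolutely continuous. Its score $\psi=-g'/g$ satisfies $\mathcal I:=\int\psi^2g<\infty$.

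**Assumption 3 (Budget).** As $m\to\infty$, we have $R/\log m\to\infty$ and $R/m\to0$.

Let $\Theta_0$ be the open set of parameters for which each arm set has a unique optimal arm. For $\theta\in\Theta_0$, let $r=r(\theta)$ be the dimension of the span of the optimal arms.

## 3 WARMUP: A LINEAR EXTENSION OF QUEUE-BASED REPLAY

A target may spend its whole budget on any one arm. A queue for arm $a$ therefore needs $R/\Delta_a$ rewards, which costs $R$ per suboptimal arm, even if those arms are nearly identical.

With Gaussian noise, one pool of rewards can serve all the queues.

**Lemma 1.** *Let $X$ be a fixed matrix with $d$ columns and at least $B+d$ rows, with $W=X^\top X$ invertible. Let $Y\sim N(X\theta,vI)$. Without knowing $\theta$ or $v$, one can answer up to $B$ adaptively chosen requests $a_1,a_2,\dots$ for as long as $\sum_s\|a_s\|^2_{W^{-1}}\le1$. Given the past, the answer to $a_s$ has law $N(\langle a_s,\theta\rangle,v)$.*

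We claim no novelty for this lemma. Its nonadaptive form is due to Hansen and Torgersen (1974), and stepwise simulation of this kind is used for adaptive composition in Gaussian differential privacy (Smith and Thakurta, 2022).

By Lemma 1, it is enough to have $\|a\|^2_{W^{-1}}\le\Delta_a/R$ for every suboptimal arm. Optimal arms are free, so only the projection $\bar a$ of $a$ orthogonal to their span matters.

Every finite set spanning a $\rho$-dimensional space has a G-optimal design: a distribution $q$ such that each member $x$ satisfies $\|x\|^2_{(\sum_yq_yyy^\top)^{-1}}\le\rho$ (Kiefer and Wolfowitz, 1960). Apply this to the vectors $\bar a/\sqrt{\Delta_a}$, and pull each arm $(d-r)Rq_a/\Delta_a$ times. The constraints hold, and the cost is $(d-r)R$. Rescaling arms before computing a design follows SpannerIGW (Zhu et al., 2022) and LinMED.

The difficulty is that linear combinations of non-Gaussian rewards have the wrong distribution, which a target can detect. We therefore split a block of rewards into a *location* and a *shape*. Only locations are combined linearly. Shapes are copied from an optimal arm, at no regret.

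**Lemma 2.** *Let Assumption 2 hold, with $k\to\infty$ and $M/k\to\infty$. From $M$ calibration rewards of one arm, and without knowing $g$, one can construct $T:\mathbb R^k\to\mathbb R$ with $T(y+c\mathbf 1)=T(y)+c$ and the following property. For independent $\eta\sim g^{\otimes k}$ and $\xi\sim N(0,1/(k\mathcal I))$, let $\delta_k$ be the total variation distance, given $T$, between*
$$\big(T(\eta),\ \eta-T(\eta)\mathbf 1\big)\quad\text{and}\quad\big(\xi,\ \eta-T(\eta)\mathbf 1\big).$$
*Then $\mathbb E\delta_k\to0$. The law of $T$ does not depend on $\theta$.*

The proof combines adaptive location estimation (Stone, 1975), score matching (Hyvärinen, 2005), and the Bernstein–von Mises theorem.

## 4 LINEAR REPLAY (LINREPLAY)

**Algorithm 1 (Logger).** The inputs are $m$, $R$ and $\varepsilon\in(0,1)$. Set $\tau=\lceil\sqrt{mR}\rceil$, $k_0=\lceil\sqrt{R\log m}\rceil$ and $M=\lceil\sqrt{\tau R}\rceil$.

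1. *Pilot ($\tau$ rounds).* Use the first visits to each set to pull each of its arms $k_0$ times. The arm with the best pilot mean is the set's *leader*, and is pulled whenever nothing else is prescribed. Let $\mathcal S$ contain all other arms, with pilot gaps $\hat\Delta_a$.
2. *Plan.* Let $\bar a$ be the projection of $a$ onto the orthogonal complement of the leaders, which has dimension $\rho$. Let $q$ be G-optimal for $\{\bar a/\hat\Delta_a^{1/2}:a\in\mathcal S\}$, with $q=0$ if $\rho=0$. Set
$$k=\Big\lfloor\frac{\varepsilon R}{\sum_{a\in\mathcal S}\hat\Delta_a}\Big\rfloor,\quad n_a=\Big\lceil\frac{(1+3\varepsilon)\rho Rq_a}{k\hat\Delta_a}\Big\rceil,\quad\omega_a=\frac{k\hat\Delta_a}{(1+2\varepsilon)R},\quad B=\Big\lceil\frac1{\min_a\omega_a}\Big\rceil .$$
Take the least integer $L\ge B+d$ such that
$$W=\sum_{a\in\mathcal S}n_aaa^\top+L\sum_{\text{leaders }b}bb^\top\quad\text{satisfies}\quad\|a\|^2_{W^{-1}}\le\omega_a\ \text{ for all }a\in\mathcal S.\tag1$$
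3. *Collect ($\tau$ rounds).* A *block* is $k$ rewards of one arm. Collect a *pool* of $n_a$ blocks of each $a\in\mathcal S$ and $L$ blocks of each leader. From one leader, also collect $B$ spare blocks and $M$ calibration rewards.
4. *Exploit ($m$ rounds).* Pull the leaders.

**Algorithm 2 (Evaluator).**

1. Build $T$ by Lemma 2. Let the rows of $X$ be the arms of the pool blocks, and let $Y$ list the values of $T$ on those blocks.
2. Show $\pi$ the arm sets of the exploit stage. If it picks the leader, return the logged reward. If it picks $a\in\mathcal S$, return the next reward in the queue of $a$.
3. If that queue is empty, first charge $\omega_a$, and give up if the total charge exceeds 1. Otherwise, request $a$ from the procedure of Lemma 1 and call the answer $Z$. Take an unused spare block $y$ and fill the queue with $y+(Z-T(y))\mathbf 1$.

If a quantity is undefined or a quota is not met, the logger plays arbitrarily and the evaluator gives up. Giving up means returning an arbitrary transcript.

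For general $\nu$, an arm set may never recur, so quotas make no sense. We then build the design online, with a price on regret that halves in each epoch.

**Algorithm 3 (Logger for general arm sets).** There are four phases of $N=n/4$ rounds.

1. Let $U_t=I+\sum_{s\le t}A_sA_s^\top$, with ridge estimate $\hat\theta_t$. Put $\sqrt\beta=1+\sqrt{d\log(1+n)+2\log n}$ and $s_t(a)=\sqrt\beta\|a\|_{U_t^{-1}}$. Maximize $\langle\hat\theta_{t-1},a\rangle+3s_{t-1}(a)$. After this phase, $\hat\theta_N$ defines leaders and gaps $\hat\Delta_a$, and the leader is the default action.
2. Start from $V=n^{-2}I$. To *record* an arm $a$ is to pull it and add $aa^\top$ to $V$. Record an arm with $\|a\|^2_{V^{-1}}>1$ whenever there is one. Call a set *tame* if it has no such arm for the matrix $V$ at the end of this phase.
3. Let $J=\lceil\log_2\log n\rceil$. Epoch $j=0,\dots,J$ lasts $N_j=2^j\lfloor N/2^{J+1}\rfloor$ rounds and has price $\gamma_j=2^{J-j}/(3R+2\sqrt n)$. On tame sets, record a maximizer of $\|a\|^2_{V^{-1}}-\gamma_j\hat\Delta_a$.
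4. Pull the leaders.

Phase 1 is OFUL (Abbasi-Yadkori et al., 2011) with a wider bonus, and phase 2 adapts the forced-sampling step of LinMED. Rules that add leverage to estimated reward go back to Pronzato (2000). Ruan et al. (2021) and Zanette et al. (2021) use greedy leverage to build designs for i.i.d. arm sets. The halving schedule removes a factor $\log n$ from the price.

## 5 MAIN RESULTS

**Theorem 1 (Exact price).** *Under Assumptions 1–3, Algorithms 1 and 2 use $n=(1+o(1))m$ rounds and satisfy, uniformly on compact subsets of $\Theta_0$,*
$$\mathrm{err}(\theta)\to0,\qquad\mathbb E\,\mathrm{Reg}_n\le\big(d-r+9d\varepsilon+o(1)\big)R .$$

**Theorem 2 (Finite-time bound).** *Let $\nu$ be arbitrary, $\|\theta\|\le1$ and $g=N(0,1)$. Let $n\ge256$ be a multiple of 4 and let $1\le m\le n/4$. For every $R\ge0$, Algorithm 3 has an evaluator such that, for a universal constant $C$,*
$$\mathrm{err}(\theta)\le\frac{Cmd\log n}n,\qquad\mathbb E\,\mathrm{Reg}_n\le C\big(dR+d\sqrt n\log n\big).$$

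Thus one log of length $\tilde O(dm)$ and regret $\tilde O(d^2\sqrt m)$ replays, to any fixed accuracy, every algorithm with regret $\tilde O(d\sqrt m)$. This includes OFUL and LinMED.

Both loggers are deterministic. On finite arm sets, playing uniformly with probability $n^{-2}$ per round makes them OPE-friendly, and changes the law of the log by at most $1/n$.

**The key steps of the proofs.** In both algorithms, the pooled rewards never influence the design, so Lemma 1 applies to them. For Theorem 1, the number of blocks stays bounded, so the errors from Lemma 2 do not accumulate. For Theorem 2, each epoch limits how much the next can increase $\log\det V$. The increase contracts to $O(d)$ by the final, most costly epochs.

## 6 LOWER BOUNDS AND THE LOG OF LINMED

**Theorem 3.** *Let Assumptions 1–3 hold and fix $\theta\in\Theta_0$. Consider loggers of any length $n=n_m$. They and their evaluators may know $\nu$, $g$ and a neighborhood $\mathcal N$ of $\theta$.*

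*(a) If $\sup_{\mathcal N}\mathrm{err}\to0$, then $\liminf\mathbb E_\theta\mathrm{Reg}_n/R\ge d-r$.*

*(b) Let $g$ be Gaussian. Suppose only that, throughout $\mathcal N$, the evaluator estimates $\mathbb E\,\mathrm{Reg}_m$ within $R/10$, with probability at least $3/4$, for every target with $\mathbb E\,\mathrm{Reg}_m\le R$. Then $\liminf\mathbb E_\theta\mathrm{Reg}_n/R\ge(d-r)/12$.*

The hard targets are themselves low-regret algorithms: they try an incumbent arm for a while and then run UCB.

**Theorem 4.** *Let Assumptions 1–3 hold. Let the logger be LinMED with failure rates $1/(t+1)$ and fixed positive parameters satisfying $\alpha_{\rm opt}+\alpha_{\rm emp}<1$.*

*(a) If $R=o(\log^2m/\log\log m)$ and $n=m+2\lceil\sqrt m\rceil$, there is an evaluator with $\mathrm{err}\to0$ uniformly on compact subsets of $\Theta_0$.*

*(b) If $R/(\log^2m\log\log m)\to\infty$ and $n\le m^{O(1)}$, no evaluator has $\mathrm{err}\to0$ uniformly near any $\theta\in\Theta_0$ with $r<d$.*

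The last result shows that a common noise law is needed for Theorem 1, and that the log length in Theorem 2 must grow with $d$.

**Proposition 5.** *(a) Under Assumptions 1 and 3, let the noise be Gaussian with unknown arm-dependent variances. If $\mathrm{err}\to0$ locally uniformly in the variances at some $\theta\in\Theta_0$, then $\liminf\mathbb E\,\mathrm{Reg}_n/R$ is at least the number of suboptimal arms.*

*(b) Let the arm set be $\{e_1,\dots,e_d\}$, with $g=N(0,1)$ and $m\ge4$. If $\mathrm{err}\le1/10$ on the unit ball, then $n\ge dm/5$.*

## 7 CONCLUSION

A log that replays every algorithm with regret $R$ costs $R$ for each dimension that the optimal arms leave unexplored. The exact constant is asymptotic and assumes finitely many arm sets, while the finite-time bound assumes Gaussian noise. A result with both strengths remains open. It would also be useful to know which narrower classes of targets are cheaper to replay.

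# Appendix

With finitely many arms, we take the rewards of each arm from an i.i.d. sequence generated in advance (Lattimore and Szepesvári, 2020, Section 4.6).

Under Assumption 2, $\sqrt g$ has $L^2$ derivative $-\psi\sqrt g/2$. Hence $\int\psi g=0$ and
$$\big\|\sqrt{g(\cdot-s)}-\sqrt g\,(1+s\psi/2)\big\|_2=o(s),\qquad\big\|\sqrt{g(\cdot-s)}-\sqrt g\big\|_2\le|s|\sqrt{\mathcal I}/2.\tag2$$
We also use the standard inequality
$$\mathrm{TV}(p^{\otimes k},q^{\otimes k})\le\sqrt k\,\|\sqrt p-\sqrt q\|_2.\tag3$$

## A PROOFS

### A.1 Proof of Theorem 1

Fix a compact subset of $\Theta_0$. On it, the positive gaps are bounded away from zero and infinity. Constants below may depend on this set, $\nu$, $g$ and $\varepsilon$.

**Good event.** Let $\mathcal G$ be the event that:

- each set $\mathcal A$ appears at least $\nu(\mathcal A)\tau/2$ times in both the pilot and the collection stage;
- the leaders are optimal, and $(1+\varepsilon)^{-1}\le\hat\Delta_a/\Delta_a\le1+\varepsilon$ for all $a\in\mathcal S$.

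Since $\log m\ll k_0\ll R\ll\tau$, Chernoff bounds give $\mathbb P(\mathcal G^c)=o(1/m)$. We work on $\mathcal G$, where $\rho=d-r$.

**The plan is bounded.** We have $k\asymp R$. So each $\omega_a$ is bounded below, and $B$ and the $n_a$ are bounded above. Let $\overline W=\sum_an_a\bar a\bar a^\top$, viewed on the orthogonal complement of the leaders. G-optimality gives
$$\|\bar a\|^2_{\overline W^{-1}}\le\frac{k\hat\Delta_a}{(1+3\varepsilon)R}=\frac{1+2\varepsilon}{1+3\varepsilon}\,\omega_a ,$$
where the left side is zero if $\rho=0$.

Block inversion shows that $\|a\|^2_{W^{-1}}\to\|\bar a\|^2_{\overline W^{-1}}$ as $L\to\infty$. The leaders and the integers $n_a$ have finitely many possible values, and the slack $\varepsilon\omega_a/(1+3\varepsilon)$ is bounded below. Hence (1) holds with a bounded $L$. The quotas total $O(R+M)=o(\tau)$, so they are met for large $m$.

**Regret.** The pilot costs $O(k_0)=o(R)$. The pool costs
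$$\sum_{a\in\mathcal S}n_ak\Delta_a\le(1+\varepsilon)\big((1+3\varepsilon)\rho+\varepsilon\big)R\le(\rho+9d\varepsilon)R .$$
All other pulls are optimal, and $\mathcal G^c$ contributes $o(1)$.

**Replay.** Condition on the pilot, the arm sets of the collection stage, and the calibration rewards. Then $X$ and $T$ are fixed, and $X^\top X=W$. The pool blocks, spare blocks and exploit stage are independent. We change the experiment in three steps.

1. Replace each entry of $Y$ by an independent $N(\langle b,\theta\rangle,1/(k\mathcal I))$ variable, where $b$ is the arm of that entry. The pool has boundedly many blocks, so this costs $O(\delta_k)$ in total variation.
2. By (1), the requests made before giving up satisfy the conditions of Lemma 1. Each refill of arm $a$ therefore has the law of $(\langle a,\theta\rangle+\xi)\mathbf 1+\eta-T(\eta)\mathbf 1$ with fresh $\xi$ and $\eta$. We may equivalently generate $B$ such blocks per arm in advance.
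3. Replace these by blocks of real rewards. By the definition of $\delta_k$, this costs at most $|\mathcal S|B\delta_k$.

The resulting experiment is a live run, interrupted if the charge exceeds 1. Suppose the live run has regret at most $R$, and pulls each arm $a$ a total of $N_a$ times. Its charge is
$$\sum_{a\in\mathcal S}\Big\lceil\frac{N_a}k\Big\rceil\omega_a\le\frac{\sum_aN_a\hat\Delta_a+k\sum_a\hat\Delta_a}{(1+2\varepsilon)R}\le1 .$$
So it is not interrupted. Therefore $\mathrm{err}(\theta)\le\mathbb P(\mathcal G^c)+O(\mathbb E[\delta_k1_{\mathcal G}])$. Lemma 2 applies along every sequence $k\asymp R$, so this tends to zero uniformly. ∎

### A.2 Proof of Theorem 2

All constants in this proof are universal. The symbol $\mathcal A$ inside an expectation denotes an independent draw from $\nu$.

**Phase 1.** Let $\mathcal G_t$ be the event that $\|\hat\theta_i-\theta\|_{U_i}\le\sqrt\beta$ for all $i\le t$, and let $\mathcal G=\mathcal G_N$. By Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011),
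$$\mathbb P(\mathcal G)\ge1-1/n,\qquad\sum_{t\le N}\|A_t\|^2_{U_{t-1}^{-1}}\le2d\log(1+n).$$

Define $w_t(\mathcal A)=\max_{a\in\mathcal A}(2s_t(a)-\Delta_a)$, which is nonnegative and nonincreasing in $t$. On $\mathcal G_{t-1}$, every $a\in\mathcal A_t$ satisfies $\langle a,\theta\rangle+2s_{t-1}(a)\le\langle A_t,\theta\rangle+4s_{t-1}(A_t)$. Hence
$$w_{t-1}(\mathcal A_t)+\Delta_{A_t}\le4s_{t-1}(A_t).$$
By Cauchy–Schwarz, the right side sums to $O(d\sqrt n\log n)$. This bounds the regret of the phase on $\mathcal G$. Since $\mathcal A_t$ is independent of the past, it also gives, for $w=w_N$,
$$\bar w:=\mathbb E[1_{\mathcal G}\,w(\mathcal A)]=O(d\log n/\sqrt n).$$

On $\mathcal G$, we have $|\langle\hat\theta_N-\theta,a\rangle|\le(\Delta_a+w(\mathcal A))/2$ for $a\in\mathcal A$. So the largest estimated mean is within $w(\mathcal A)/2$ of the largest true mean, and
$$\Delta_a\le2\hat\Delta_a+2w(\mathcal A),\qquad\hat\Delta_a\le\tfrac32\Delta_a+w(\mathcal A).\tag4$$

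**Phase 2.** Put $\Lambda=d\log(1+n^3)$. At all times, $0\le\log\det(n^2V)\le\Lambda$. Each recording in this phase at least doubles $\det V$, so there are at most $2\Lambda$ of them. Since $V$ only grows,
$$\mathbb P(\mathcal A\text{ is not tame})\le2\Lambda/N .$$

**Phase 3.** For tame $\mathcal A$, let $\phi_j(V,\mathcal A)=\max_{a\in\mathcal A}(\|a\|^2_{V^{-1}}-\gamma_j\hat\Delta_a)$, and let $\phi_j=0$ otherwise. This is nonnegative because the leader has $\hat\Delta=0$.

Let $V^{(j)}$ be the matrix after epoch $j$, and let $e_j=\mathbb E\phi_j(V^{(j)},\mathcal A)$. With sums over the recordings of epoch $j$, and $V_{t-1}$ the matrix before round $t$, define
$$C_j=\mathbb E\sum_t\hat\Delta_{A_t},\qquad D_j=\mathbb E\sum_t\|A_t\|^2_{V_{t-1}^{-1}},\qquad S_j=\sum_t\|A_t\|^2_{(V^{(j-1)})^{-1}}\quad(j\ge1).$$
The selection rule and the monotonicity of $V$ give
$$N_je_j+\gamma_jC_j\le D_j.\tag5$$
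For $j\ge1$, the definition of $\phi_{j-1}$ and (5) give
$$\mathbb ES_j\le N_je_{j-1}+\gamma_{j-1}C_j\le2D_{j-1}+2D_j .$$

On tame sets all leverages lie in $[0,1]$, where $z\le2\log(1+z)$. Thus $D_0\le2\Lambda$. For $j\ge1$, the AM–GM and Jensen inequalities give
$$D_j\le2\,\mathbb E\log\frac{\det V^{(j)}}{\det V^{(j-1)}}\le2d\log\Big(1+\frac{\mathbb ES_j}d\Big)\le5d+\frac{D_{j-1}+D_j}8 ,$$
where the last step uses $\log(1+y)\le5/2+y/32$. By induction, $D_j\le7d+2\Lambda7^{-j}$.

We have $\Lambda2^{-J}=O(d)$ and $N_J\ge N/4$. So (5) yields
$$\sum_jC_j\le(3R+2\sqrt n)\sum_j2^{j-J}D_j=O(dR+d\sqrt n),\qquad e_J=O(d/n).$$

**Regret.** Gaps are at most 2. Hence $\mathcal G^c$ contributes at most 2, and the recordings of phase 2 contribute at most $4\Lambda$. By (4), all other rounds after phase 1 contribute at most $2\sum_jC_j+2n\bar w$. Adding phase 1 proves the regret bound.

**Replay.** Let the rows of $X$ be the recorded arms, the $d$ rows of $I/n$, and $m$ zero rows. Then $X^\top X=V:=V^{(J)}$. Let $Y$ consist of the recorded rewards, followed by $d+m$ independent standard normals.

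Given phase 1 and all arm sets, $X$ is fixed, and $Y$ is within $\|\theta\|/n\le1/n$ of $N(X\theta,I)$ in total variation. The evaluator shows $\pi$ the first $m$ sets $\mathcal A'_1,\dots,\mathcal A'_m$ of phase 4, and answers by Lemma 1.

It remains to bound the probability that a live run $a_1,\dots,a_m$, independent of phases 1–3, has $\sum_s\|a_s\|^2_{V^{-1}}>1$. Suppose that $\mathcal G$ holds, all $m$ sets are tame, $\sum_sw(\mathcal A'_s)\le\sqrt n$, and $\sum_s\phi_J(V,\mathcal A'_s)\le1/2$. If the run has regret at most $R$, then (4) gives
$$\sum_s\|a_s\|^2_{V^{-1}}\le\tfrac12+\gamma_J\big(\tfrac32R+\sqrt n\big)=1 .$$
By Markov's inequality, one of the four conditions fails with probability at most
$$\frac1n+\frac{2m\Lambda}N+\frac{m\bar w}{\sqrt n}+2me_J=O\Big(\frac{md\log n}n\Big).\qquad∎$$

### A.3 Proof of Theorem 4

Let $V_t=\lambda I+\sum_{s\le t}A_sA_s^\top$, let $\hat\theta_t$ be the ridge estimate, and let $\hat a_t$ maximize $\langle\hat\theta_{t-1},a\rangle$ over $\mathcal A_t$. We use two facts from Balagopalan and Jun (2025).

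- By their Algorithm 1, each $a\in\mathcal A_t$ is played with probability at least $c_0f_t(a)$ for a constant $c_0>0$. Here $f_t(\hat a_t)=1$ and otherwise
$$f_t(a)=\exp\Big(-\frac{\langle\hat\theta_{t-1},\hat a_t-a\rangle^2}{\beta_{t-1}\|\hat a_t-a\|^2_{V_{t-1}^{-1}}}\Big),\qquad\beta_{t-1}\ge2\sigma^2\log t,$$
where $\sigma$ is an input of LinMED.
- By their Theorem 1, $\mathbb E\,\mathrm{Reg}_n=O(\log^2n\log\log n)$, uniformly on compact subsets of $\Theta_0$.

Part (b) follows from the second fact and Theorem 3(a). For part (a), put $N=\lceil\sqrt m\rceil$. All estimates below are uniform on compact subsets of $\Theta_0$.

**Estimation error.** Let $N_b$ and $S_b$ be the number of pulls and the noise sum of arm $b$ by time $t$. Then $V_t(\hat\theta_t-\theta)=\sum_bS_bb-\lambda\theta$. By Cauchy–Schwarz,
$$\|\hat\theta_t-\theta\|^2_{V_t}\le\lambda\|\theta\|^2+\sum_{b:N_b>0}S_b^2/N_b .$$
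The law of the iterated logarithm gives
$$\max_{t\le N}\|\hat\theta_t-\theta\|^2_{V_t}=O_P(\log\log N).\tag6$$

**Exploration.** Fix a suboptimal arm $a$, and let $a^*$ be the optimal arm of its set. Call a round $t\in(N/2,N]$ *open* if this set is offered and
$$\hat a_t=a^*,\qquad\|\hat\theta_{t-1}-\theta\|^2_{V_{t-1}}\le\log N,\qquad\|a^*-a\|^2_{V_{t-1}^{-1}}>\frac{4\Delta_a^2}{\sigma^2\log^2N}.$$
In an open round and for large $N$,
$$-\log f_t(a)\le\frac{\frac12\sigma^2\log^2N+2\log N}{2\sigma^2\log(N/2)}\le\tfrac12\log N .$$
By the regret bound, the expected number of open rounds is therefore $\tilde O(\sqrt N)$. Since $\hat a_t$ is played with probability at least $c_0$, the expected number of rounds with suboptimal $\hat a_t$ is polylogarithmic.

So, with probability tending to one, a constant fraction of rounds meet every condition but the last, while only $o(N)$ rounds are open. The last condition then fails in some round, and hence also for $V_N$. With (6), the estimate $\hat\Delta_a=\langle\hat\theta_N,a^*-a\rangle$ satisfies
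$$(\hat\Delta_a-\Delta_a)^2=O_P(\log\log m/\log^2m).\tag7$$
In particular, $\hat\theta_N$ identifies the optimal arms with probability tending to one.

**Replay.** For each set, queue the rewards of its estimated best arm from the rounds after $N$. Show $\pi$ the arm sets of the last $m$ rounds. Answer arm $a$ with the next reward in the queue of its set, minus $\hat\Delta_a$.

A queue can run out only if LinMED makes more suboptimal pulls than that set has visits in rounds $N+1,\dots,2N$. This has probability $o(1)$.

With unlimited queues, and given the first $N$ rounds, the replay is a live run in which the mean of arm $a$ is shifted by $\Delta_a-\hat\Delta_a$. A run with regret at most $R$ reads at most $R/\Delta_a$ rewards of a suboptimal arm $a$. By (2) and (3), these can be coupled with true rewards except with probability
$$\sum_a\tfrac12\sqrt{\mathcal IR/\Delta_a}\,|\hat\Delta_a-\Delta_a| .$$
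By (7), this tends to zero in probability. Bounded convergence finishes the proof. ∎

## B LEMMATA

### B.1 Proof of Lemma 1

We maintain a pair $(X_s,Y_s)$, starting from $(X,Y)$. The invariant is that $X_s^\top X_s=W-\sum_{i\le s}a_ia_i^\top$ and that, given the past, $Y_s\sim N(X_s\theta,vI)$.

The budget condition implies $\sum_{i\le s}a_ia_i^\top\preceq W$, because the trace bounds the largest eigenvalue. So $a_sa_s^\top\preceq X_{s-1}^\top X_{s-1}$. The functional $X_{s-1}h\mapsto\langle a_s,h\rangle$ is therefore well defined and has norm at most 1. It is represented by a vector $u_0$ in the range of $X_{s-1}$, with $\|u_0\|\le1$ and $X_{s-1}^\top u_0=a_s$.

Since $X_{s-1}$ has more than $d$ rows, we can add a vector of $\ker X_{s-1}^\top$ to $u_0$ to get a unit vector $u$. Complete it to an orthogonal matrix $[u,Q]$. Answer $u^\top Y_{s-1}$, and set $X_s=Q^\top X_{s-1}$ and $Y_s=Q^\top Y_{s-1}$.

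Given the past and $a_s$, the answer has law $N(\langle a_s,\theta\rangle,v)$ and is independent of $Y_s$. Also $X_s^\top X_s=X_{s-1}^\top X_{s-1}-a_sa_s^\top$, so the invariant is preserved. ∎

### B.2 Proof of Lemma 2

**Construction.** Fix a sequence of smooth, compactly supported functions that is dense in $C_c(\mathbb R)$ for the uniform norm. It is then dense in $L^2(g)$ for every $g$. Let $J=\lfloor\log\min(k,M/k)\rfloor$. Let $\mathcal D$ contain those of the first $J$ functions for which $|\varphi|,|\varphi'|,|\varphi''|\le J$ everywhere.

Write $E$ for integration against $g$, and $\hat E$ for the average over the centered calibration sample. Choose $\varphi\in\mathcal D$ to maximize $2\hat E\varphi'-\hat E\varphi^2+(\hat E\varphi)^2$. With $\bar y$ the mean of $y$, set
$$T(y)=\bar y+\frac{\frac1k\sum_i\varphi(y_i-\bar y)-\hat E\varphi}{\hat E\varphi'} .$$
If this is undefined, set $T(y)=\bar y$. Centering makes the law of $T$ free of $\theta$.

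**Efficiency.** Integration by parts gives $E\varphi'=E[\varphi\psi]$. Hence
$$2E\varphi'-E\varphi^2+(E\varphi)^2=\mathcal I-E(\varphi-E\varphi-\psi)^2 .$$
By Chebyshev's inequality, a union bound and the derivative bounds, $\hat E$ and $E$ differ by $O_P(J^3/\sqrt M)=o_P(k^{-1/2})$ on $\varphi$, $\varphi'$ and $\varphi^2$, uniformly over $\mathcal D$. By density, the chosen function satisfies $E(\varphi-E\varphi-\psi)^2\to0$ and $\hat E\varphi'\to\mathcal I>0$ in probability.

Taylor's theorem gives
$$\frac1k\sum_i\varphi(\eta_i-\bar\eta)=\frac1k\sum_i\varphi(\eta_i)-\bar\eta\,E\varphi'+O_P(J/k).$$
Substituting this into $T$, we obtain
$$T(\eta)=\ell+o_P(k^{-1/2}),\qquad\ell:=\frac1{k\mathcal I}\sum_i\psi(\eta_i).\tag8$$

**Independence from the shape.** Let $\Pi_\eta$ have density proportional to $u\mapsto\prod_ig(\eta_i-u)$.

The Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) states that a posterior approaches its normal approximation in total variation, in probability. It requires differentiability in quadratic mean with positive information, uniformly consistent tests, and a prior density that is continuous and positive at the truth. Here (2) gives the first condition, and the sample mean gives the tests. For the third, condition on $\eta_1$ and treat $g(\eta_1-u)$ as the prior. Thus
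$$\mathrm{TV}\big(\Pi_\eta,\ N(\ell,1/(k\mathcal I))\big)\to0\quad\text{in probability}.$$

Knowing the shape $\eta-T(\eta)\mathbf 1$ is the same as knowing the line $\eta+\mathbb R\mathbf 1$. Given this line, the sample is distributed as $\eta-u\mathbf 1$ with $u\sim\Pi_\eta$. Its location is therefore distributed as $T(\eta)-u$. By (8), this conditional law is within $o_P(1)$ of $N(0,1/(k\mathcal I))$. Averaging over the shape and $T$ proves $\mathbb E\delta_k\to0$. ∎

## C LOWER BOUND ARGUMENTS

### C.1 Proof of Theorem 3

We may assume that the lower limit is finite. Let $N_b$ count the logger's pulls of arm $b$. Pass to a subsequence that attains the lower limit and on which $\mathbb E_\theta N_b/R\to\alpha_b$ for each suboptimal $b$.

Let $\mathcal U$ be the orthogonal complement of the optimal arms. Let $\bar b$ be the projection of $b$ onto $\mathcal U$, and set $H=\sum_b\alpha_b\bar b\bar b^\top$. We will show that
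$$u^\top Hu\ge c\,\langle a,u\rangle^2/\Delta_a\quad\text{for all }u\in\mathcal U\text{ and all suboptimal }a,\tag9$$
with $c=1$ in part (a) and $c=1/12$ in part (b).

This suffices. Since the arms span $\mathbb R^d$, (9) makes $H$ invertible on $\mathcal U$ and gives $c\|\bar a\|^2_{H^{-1}}\le\Delta_a$. Therefore
$$c(d-r)=c\sum_b\alpha_b\|\bar b\|^2_{H^{-1}}\le\sum_b\alpha_b\Delta_b=\lim\mathbb E_\theta\mathrm{Reg}_n/R .$$

To prove (9), assume $\langle a,u\rangle>0$ and put $\theta'=\theta+u/\sqrt R$. As in Ma et al. (2026), the perturbation leaves the rewards of optimal arms unchanged. For large $m$, we have $\theta'\in\mathcal N$, the optimal arms are the same, and the gap of $a$ is smaller.

Except for the pulls prescribed below, our targets run a separate copy of UCB on each arm set. This adds $O(\log m)$ expected regret under both $\theta$ and $\theta'$ (Lattimore and Szepesvári, 2020, Theorem 7.1).

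**Part (a).** Fix $\varepsilon\in(0,1)$. The target pulls $a$ on the first $k=\lfloor(1-\varepsilon)R/\Delta_a\rfloor$ visits to its set. Under both parameters, with probability tending to one, it completes these pulls and has regret at most $R$. From their rewards, form
$$Z=(k\mathcal I)^{-1/2}\sum_{i\le k}\psi\big(Y_i-\langle a,\theta\rangle\big).$$
The central limit theorem and Le Cam's third lemma (van der Vaart, 1998, Example 6.7 and Theorem 7.2) show that $Z$ converges in law to $N(0,1)$ under $\theta$ and to $N(t,1)$ under $\theta'$, where
$$t=\langle a,u\rangle\sqrt{(1-\varepsilon)\mathcal I/\Delta_a}.$$
Since the replay error vanishes, the replayed $Z$ has the same limits.

Fix $z$ and $C$. Let $F$ be the event that the replayed $Z$ is at most $z$ and the logger pulls each suboptimal arm at most $CR$ times. Then
$$\liminf\mathbb P_\theta(F)\ge\Phi(z)-\sum_b\alpha_b/C,\qquad\limsup\mathbb P_{\theta'}(F)\le\Phi(z-t).$$

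Translates of $g$ may have infinite divergence from $g$, so we replace $\theta'$ by a nearby environment $\mathbb Q$. Let $\psi_m$ be $\psi1\{|\psi|\le R^{1/4}\}$ minus its mean, and let $s_b=\langle b,u\rangle/\sqrt R$. Under $\mathbb Q$, arm $b$ pays $\langle b,\theta\rangle$ plus noise with density $g_b=g(1+s_b\psi_m)$.

We have $\psi_m\to\psi$ in $L^2(g)$ and $s_b\|\psi_m\|_\infty\to0$. Taylor expansion and (2) give
$$\mathrm{KL}(g\,\|\,g_b)=(1+o(1))\,\mathcal Is_b^2/2,\qquad\big\|\sqrt{g_b}-\sqrt{g(\cdot-s_b)}\big\|_2=o(R^{-1/2}).$$
Among the rewards of a suboptimal arm, $F$ depends only on the first $CR$. So (3) gives $\mathbb Q(F)=\mathbb P_{\theta'}(F)+o(1)$.

By the chain rule, the divergence between the logs under $\mathbb P_\theta$ and $\mathbb Q$ tends to $\mathcal Iu^\top Hu/2$. By data processing, it is at least $\mathbb P_\theta(F)\log(1/\mathbb Q(F))-\log2$. Letting $m\to\infty$ and then $C\to\infty$ gives
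$$\frac{\mathcal I}2u^\top Hu\ge\Phi(z)\log\frac1{\Phi(z-t)}-\log2 .$$
Replace $u$ by $\kappa u$, divide by $\kappa^2$, and let $\kappa\to\infty$. This gives $\mathcal Iu^\top Hu\ge\Phi(z)t^2$. Letting $z\to\infty$ and $\varepsilon\to0$ proves (9) with $c=1$.

**Part (b).** Let $\sigma^2$ be the noise variance, and scale $u$ so that $\langle a,u\rangle^2=12\sigma^2\Delta_a$. The target pulls $a$ on the first $k=\lfloor R/(3\Delta_a)\rfloor$ visits to its set. It does so on $k$ further visits if the average of those rewards exceeds the fixed number $\langle a,\theta\rangle+\sigma/\sqrt k$.

Under $\theta'$, the mean of $a$ is higher by $(2+o(1))\sigma/\sqrt k$. The target's expected regrets under $\theta$ and $\theta'$ are therefore
$$\big(1+\Phi(-1)+o(1)\big)R/3\qquad\text{and}\qquad\big(1+\Phi(1)+o(1)\big)R/3 .$$
Both are below $R$, and they differ by more than $R/5$. The estimate thus tests $\theta$ against $\theta'$ with both error probabilities at most $1/4$.

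The two logs are then at total variation distance at least $1/2$. Pinsker's inequality gives $u^\top Hu/(2\sigma^2)\ge1/2$, which is (9) with $c=1/12$. ∎

### C.2 Proof of Proposition 5

(a) Use the subsequence and the target from the proof of Theorem 3(a). As the alternative, multiply the variance $\sigma_a^2$ of arm $a$ alone by $1+u/\sqrt R$, where $u>0$. The divergence between the logs tends to $\alpha_au^2/4$.

The statistic $Z=(2k)^{-1/2}\sum_{i\le k}\big((Y_i-\langle a,\theta\rangle)^2/\sigma_a^2-1\big)$ has limits $N(0,1)$ and $N(t,1)$, with $t^2=(1-\varepsilon)u^2/(2\Delta_a)$. Apply data processing to $\{Z\le z\}$, and let $u\to\infty$, then $z\to\infty$, then $\varepsilon\to0$. This gives $\alpha_a\Delta_a\ge1$. Summing over the suboptimal arms proves the claim.

(b) Under $\theta=0$, some arm $e_i$ is pulled at most $n/d$ times in expectation. Let $\theta'=2e_i/\sqrt m$. The target that always plays $e_i$ has zero regret under both parameters, and its two transcripts are at distance $2\Phi(1)-1>0.68$.

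By Pinsker's inequality, the two logs are at distance at most $\sqrt{n/(dm)}$. Hence $0.68\le0.2+\sqrt{n/(dm)}$, which gives $n\ge dm/5$. ∎
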